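\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\nuc}[1]{{\parallel\!\leadsto}#1}
\newcommand{\C}{\mathrm{C}}
\newcommand{\SOL}{\mathit{SOL}}
\newcommand{\tup}[1]{\langle #1\rangle}

\title{Compilability of Abduction: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Abduction is the search for hypotheses that, together with a theory,
account for some manifestations. Liberatore and Schaerf showed that
preprocessing the theory and the hypotheses does not make propositional
abduction easier: if one of its basic decision problems is hard for a
complexity class, it is also hard for the corresponding compilability
class. We give a short, self-contained proof. It keeps their clause
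switches, but also uses them to forbid the hypotheses added as padding.
The solutions are then preserved exactly, and one lemma serves all the
problems, for general and Horn theories, under meaningful preferences,
prioritization, and penalization. Neither representative equivalence nor
irredundancy of the ordering is needed. A variant covers definite Horn
theories under the standard orderings, with positive weights.
\end{abstract}

\tableofcontents

\section{Introduction}

Abduction reasons from effects back to causes. Given a theory and some
observed manifestations, it looks for a set of hypotheses that is
consistent with the theory and makes the manifestations follow. When
several such explanations exist, an ordering selects the most plausible.

\begin{example}\label{printer}
A printer produces blank pages ($m$) if it is out of ink ($h_1$) or its
nozzle is clogged ($h_2$). With the theory
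$\{h_1\rightarrow m,\ h_2\rightarrow m\}$, the explanations of $m$ are
$\{h_1\}$, $\{h_2\}$, and $\{h_1,h_2\}$.
\end{example}

Selman and Levesque~\cite{SL90} showed that abduction is intractable
already for Horn theories, and Eiter and Gottlob~\cite{EG95} located its
main variants in the polynomial hierarchy. Since the theory and the
hypotheses are typically available long before the manifestations, one
may hope to lower this complexity by preprocessing them. Liberatore and
Schaerf~\cite{LS02} gave a negative answer, in the framework of Cadoli
{\em et al.}~\cite{CDLS02}: an abduction problem that is hard for a class
$\C$ is also hard for the compilability class $\nuc{\C}$.

Their proof, the only one we know of, reduces abduction to itself. An
instance is padded with idle hypotheses, and its theory is moved into the
manifestations by giving every possible clause a pair of switches.
Hardness then comes from the theorem of representative
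equivalence~\cite{Lib01}, whose three auxiliary functions are defined for
four kinds of instances. Padding creates new explanations: an idle
hypothesis $h_3$ turns the three explanations of Example~\ref{printer}
into six. For this reason the ordered and unordered cases need different
lemmas, and the ordering must be assumed irredundant, that is, to favor
proper subsets. Prioritization takes a further construction, which moves
the queried hypothesis to a fixed place.

Our proof starts from the remark that adding the clause $\neg h_3$ along
with $h_3$ leaves exactly the original explanations. This clause depends
on the instance, so it cannot belong to a theory fixed in advance, but it
can be switched on like any other clause. All instances of a given length
thus embed in one theory {\em with their sets of explanations intact}. No
argument about minimality is needed, and all decision problems are
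handled together. The queried hypothesis is put in place by shifting the
priority classes, and hardness follows directly from its definition.

We prove the result for existence, verification, relevance, necessity,
and dispensability, on general and on Horn theories. The ordering may be
absent, a meaningful preference, a prioritization, or a penalization;
hypotheses are numbered consecutively, as in~\cite{LS02}. For definite
Horn theories we cover the five standard orderings, with positive
weights; \cite{LS02} works out the cardinality ordering and only mentions
the others.

The pairs of switches are those of \cite[Lemma~1]{LS02}, and we prove
what we need about them. The idea of one variable for every possible
clause is older~\cite{KS92,CDLS02}. Comparisons with \cite{LS02} refer to
its arXiv version.

\section{Preliminaries}

An instance $\tup{H,M,T}$ consists of two sets of variables, the
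hypotheses $H$ and the manifestations $M$, which may overlap, and a set
$T$ of clauses of at most three literals. Its solutions are
\[
\SOL(H,M,T)=\{S\subseteq H \mid S\cup T \mbox{ is consistent and }
S\cup T\models M\}.
\]
Longer clauses produced by our constructions are tacitly shortened, by
repeatedly replacing $l_1\vee l_2\vee\delta$ with $l_1\vee l_2\vee z$ and
$\neg z\vee\delta$ for a new variable $z$. This does not change the
solutions. In a Horn clause we choose $l_1$ and $l_2$ negative, so that
Horn and definite Horn theories remain such.

A preorder $\preceq$ on the subsets of $H$ expresses plausibility. A
solution is {\em minimal} if no solution is strictly better, that is,
strictly below it. We consider three kinds of orderings.

\begin{description}
\item[Preference.] One preorder is used for all instances. It is
{\em meaningful} if $S\preceq S'$ is equivalent to
$S\cup\{h\}\preceq S'\cup\{h\}$ whenever $h\notin S\cup S'$. Examples are
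inclusion ($\subseteq$), comparison by cardinality ($\leq$), and the
universal relation, which is the case of {\em no ordering}.

\item[Prioritization.] The instance divides $H$ into classes
$H_1,\ldots,H_k$. Two sets are compared by a preference on the highest
class in which that preference does not tie them. If there is no such
class, they are tied.

\item[Penalization.] The instance gives each hypothesis an integer
weight, written in binary. Sets of smaller total weight are better.
\end{description}

The five {\em standard} orderings are the preferences $\subseteq$ and
$\leq$, the prioritizations based on them, and penalization.

{\em Existence} asks whether there is a solution, and {\em verification}
whether a candidate $S\subseteq H$ is a minimal solution. For a query
$q\in H$, {\em relevance} asks whether $q$ is in some minimal solution,
and {\em necessity} whether solutions exist and $q$ is in all the minimal
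ones. {\em Dispensability} is the complement of necessity. We call these
{\em the five problems}.

As in \cite{LS02}, the hypotheses are $h_1,\ldots,h_{|H|}$ and the query
is $h_1$. Under prioritization each class is numbered in this way, the
preference is applied to these numbers, and the query is the first member
of any one class. For no ordering and for the standard orderings this is
only a matter of renaming. For an abstract preference, which may depend
on names, it is part of the definition of the problems.

Call a transformation of instances {\em faithful} if there is an
injective polynomial-time map $\varphi$, from sets of old hypotheses to
sets of new ones, such that:
\begin{enumerate}
\itemsep=0pt
\item the new solutions are exactly the images of the old ones;
\item $S\preceq S'$ if and only if $\varphi(S)\preceq\varphi(S')$;
\item $S$ contains the old query if and only if $\varphi(S)$ contains the
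new one.
\end{enumerate}
Such a transformation preserves the answers to all five problems, once a
candidate $S$ is replaced by $\varphi(S)$.

\section{Complexity and Compilability}

A problem with preprocessing is a set of pairs $\tup{x,y}$, where $x$ is
the {\em fixed part} and $y$ the {\em varying part}. In abduction only
$M$ and the candidate vary. Everything else is fixed, including the
query; our lower bounds hold {\em a fortiori} if the query varies.
Ordinary hardness refers to polynomial-time many-one reductions, which we
assume to output well-formed instances.

We write $\|x\|$ for the length of $x$. A function $f(x,k)$ of a string
and a number is {\em poly-size} if $\|f(x,k)\|$ is bounded by a
polynomial in $\|x\|+k$.

\begin{definition}[\cite{CDLS02}]
A problem $A$ is in $\nuc{\C}$ if, for some poly-size $f$ and some
$L\in\C$,
\[
\tup{x,y}\in A \iff \tup{f(x,\|y\|),y}\in L.
\]
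A problem $B$ is $\nuc{\C}$-hard if, for every $A\in\nuc{\C}$, there are
poly-size $f_1,f_2$ and a polynomial-time $g$ such that
\[
\tup{x,y}\in A \iff \tup{f_1(x,\|y\|),\ g(f_2(x,\|y\|),y)}\in B.
\]
\end{definition}

Unless the polynomial hierarchy collapses, a $\nuc{\mathrm{NP}}$-hard
problem cannot be made polynomial by a preprocessing step with output of
polynomial size~\cite{CDLS02}.

To prove hardness it is enough that all instances of bounded length can
share one fixed part. This principle is in substance that of
\cite{CDLS02}; see also \cite[Proposition~16]{Che15}.

\begin{lemma}\label{common}
Suppose there are fixed parts $F_n$ of size polynomial in $n$ and a
polynomial-time function $\tau$ such that, for all instances $z$ with
$\|z\|\leq n$,
\[
z\in B \iff \tup{F_n,\tau(1^n,z)}\in B.
\]
If $B$ is $\C$-hard, then it is $\nuc{\C}$-hard.
\end{lemma}

\begin{proof}
Let $A$ be in $\nuc{\C}$ by way of $f$ and $L$, and let $\rho$ reduce $L$
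to $B$. Then $\tup{x,y}\in A$ if and only if $z=\rho(f(x,\|y\|),y)$ is in
$B$, and $\|z\|\leq n$ for some $n$ that is a polynomial in
$\|x\|+\|y\|$. Let $f_1$ return $F_n$ and let $f_2$ return
$\tup{f(x,\|y\|),1^n}$. From the latter and $y$, the function $g$
computes $z$ and returns $\tau(1^n,z)$.
\end{proof}

\section{Compilability of Abduction: No Ordering and Preferences}

We first build the shared theory, without reference to an ordering or to
a decision problem. The hardness results are then read off from it.

\subsection{The Method}

Let $G$ be a {\em pool} of hypotheses, of size polynomial in $n$, and let
$X$ be a set of $n$ other variables. Let $\Gamma$ be the set of clauses
of at most three literals over $G\cup X$. For each $\gamma\in\Gamma$ take
two new variables $c_\gamma$ and $d_\gamma$, read as ``on'' and ``off''.
Let $K$ be the set of these {\em switches}, and let
\[
U=\{\,c_\gamma\rightarrow\gamma,\ \ \neg c_\gamma\vee\neg d_\gamma
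\mid \gamma\in\Gamma\,\}.
\]
This theory has polynomial size and depends only on $G$ and $X$.

Consider an instance $\tup{H,M,T}$ of length at most $n$, with
$H\subseteq G$. No ordering looks at the variables outside $H$, so we may
rename them to lie in $X$. We forbid the rest of the pool, and record the
resulting theory as a setting of the switches:
\[
T^\circ=T\cup\{\neg h\mid h\in G\setminus H\},\qquad
R=\{c_\gamma\mid\gamma\in T^\circ\}\cup
\{d_\gamma\mid\gamma\in\Gamma\setminus T^\circ\}.
\]

\begin{lemma}\label{switch}
$\SOL(G\cup K,\ M\cup R,\ U)=\{S\cup R\mid S\in\SOL(H,M,T)\}$.
\end{lemma}

\begin{proof}
Let $S'$ be a solution on the left. Switches occur only negatively in
$U$, so $S'\cup U$ has a model in which all switches outside $S'$ are
false. As $R$ is entailed, $R\subseteq S'$. Since $R$ contains one switch
of each mutually exclusive pair, $S'=S\cup R$ for some $S\subseteq G$.

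For any $S\subseteq G$, the models of $S\cup R\cup U$ are those of
$S\cup T^\circ$, extended by making exactly the switches in $R$ true.
Hence $S\cup R$ is a solution if and only if $S\cup T^\circ$ is
consistent and entails $M$. The variables of $G\setminus H$ are negated
in $T^\circ$ and occur in neither $T$ nor $M$, so this holds if and only
if $S\subseteq H$ and $S\in\SOL(H,M,T)$.
\end{proof}

The original instance now affects only the manifestations $M\cup R$,
which are computable in polynomial time. To apply Lemma~\ref{common}, it
remains to choose the pool, the ordering on $G\cup K$, and the query from
$n$ alone, so that $S\mapsto S\cup R$ respects the ordering and the
query.

\subsection{The Five Problems}

\begin{theorem}\label{preference}
Under any meaningful preference, and in particular with no ordering, each
of the five problems is $\nuc{\C}$-hard if it is $\C$-hard.
\end{theorem}

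\begin{proof}
Take $G=\{h_1,\ldots,h_n\}$, name the switches $h_{n+1},h_{n+2},\ldots$,
and keep the query $h_1$. Adding the members of $R$ one at a time shows
that $S\preceq S'$ if and only if $S\cup R\preceq S'\cup R$. The
transformation of Lemma~\ref{switch} is therefore faithful, and
Lemma~\ref{common} applies.
\end{proof}

Eiter and Gottlob~\cite{EG95} proved that existence is $\Sigma^p_2$-hard,
and that relevance and dispensability are $\Sigma^p_2$-hard with no
ordering or with $\subseteq$, and $\Delta^p_3[\log n]$-hard with $\leq$.

Verification with no ordering is a consistency test together with an
entailment test, so it is in $\mathrm{D}^p$ and hence in
$\nuc{\mathrm{D}^p}$. For sets of clauses $\alpha$ and $\beta$ over
disjoint variables and a new variable $m$, the empty set solves
$\tup{\emptyset,\{m\},\alpha\cup\{m\vee\delta\mid\delta\in\beta\}}$
exactly when $\alpha$ is satisfiable and $\beta$ is not. Deciding the
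latter is $\mathrm{D}^p$-complete~\cite{PY84}.

\begin{corollary}
Existence is $\nuc{\Sigma^p_2}$-hard, and verification with no ordering
is $\nuc{\mathrm{D}^p}$-complete. With no ordering or with $\subseteq$,
relevance and dispensability are $\nuc{\Sigma^p_2}$-hard and necessity is
$\nuc{\Pi^p_2}$-hard. With $\leq$, these three problems are
$\nuc{\Delta^p_3[\log n]}$-hard.
\end{corollary}

\section{Compilability of Abduction: Prioritization and Penalization}

Classes and weights belong to the fixed part, so the pool must have room
for those of every instance. By Lemma~\ref{switch}, unused room does no
harm.

\subsection{Prioritization}

\begin{theorem}\label{priority}
Under the prioritization based on any preference, each of the five
problems is $\nuc{\C}$-hard if it is $\C$-hard.
\end{theorem}

\begin{proof}
Let $G$ consist of $2n-1$ classes of $n$ hypotheses each, and let $K$ be
one more class, above the others. The query is the first member of class
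$n$. Given an instance with its query in class $j$ (take $j=n$ if it has
no query), place its class $i$ in class $i+n-j$ of $G$, keeping the
numbering within the class. In the remaining classes all sets $S\cup R$
with $S\subseteq H$ coincide, so they compare just as the sets $S$ do.
The transformation of Lemma~\ref{switch} is faithful, and
Lemma~\ref{common} applies.
\end{proof}

For the version of the problems in which the query must lie in the lowest
class, the same proof works without the shift. The shift takes the place
of \cite[Theorem~7]{LS02}.\footnote{It also repairs a gap: the
construction printed there does not preserve necessity. In its notation,
under $\subseteq$- or $\leq$-prioritization, $S\cup\{s\}$ is a minimal
solution whenever $S\cup\{t\}$ is, so the new query $t$ is never
necessary.}

\subsection{Penalization}

A pool cannot offer exponentially many weights, so we split each weight
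into its binary digits. We use the usual device of a manifestation that
forces a choice between incompatible hypotheses~\cite{SL90,EG95}.

\begin{lemma}\label{digits}
A penalized instance can be transformed faithfully, in polynomial time,
into one where every weight is $0$ or of the form $\pm2^i$, and the query
has weight $0$.
\end{lemma}

\begin{proof}
For each $h\in H$ take a {\em block} $E_h$ of new hypotheses with the
same total weight as $h$: one of weight $0$, and one of weight $\pm2^i$
for each nonzero binary digit. Take also a new hypothesis $\bar h$ of
weight $0$ and a new manifestation $m_h$. Make $h$ an ordinary variable
and add the clauses
\[
\bigwedge E_h\rightarrow h,\qquad
\bigwedge E_h\rightarrow m_h,\qquad
\bar h\rightarrow m_h,\qquad
\neg\bar h\vee\neg e\quad(e\in E_h).
\]
A solution contains $\bar h$ or all of $E_h$: otherwise, in any model,
$m_h$ and the hypotheses outside the solution could all be made false. By
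the last clauses, every solution thus has the form
\[
\varphi(S)=\bigcup_{h\in S}E_h\ \cup\ \{\bar h\mid h\in H\setminus S\},
\qquad S\subseteq H.
\]
The models of $\varphi(S)$ and the new theory satisfy every $m_h$, and
their restrictions to the old variables are exactly the models of
$S\cup T$. So $\varphi(S)$ is a solution if and only if $S$ is, and the
two have the same weight. The new query is the member of $E_q$ of
weight~$0$.
\end{proof}

\begin{theorem}\label{penalty}
Under penalization, each of the five problems is $\nuc{\C}$-hard if it is
$\C$-hard.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{digits} first, and let $n$ bound the length of the
result. Let $G$ have $n$ hypotheses of each weight
$0,\pm1,\pm2,\pm4,\ldots,\pm2^n$, with the first of weight $0$ as the
query, and give the switches weight $0$. Rename the hypotheses into $G$,
preserving the weights and the query. The transformation of
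Lemma~\ref{switch} is faithful, and Lemma~\ref{common} applies.
\end{proof}

By \cite{EG95}, relevance and dispensability are $\Sigma^p_3$-hard under
$\subseteq$-prioritization, and $\Delta^p_3$-hard under
$\leq$-prioritization and under penalization.

\begin{corollary}
Under $\subseteq$-prioritization, relevance and dispensability are
$\nuc{\Sigma^p_3}$-hard and necessity is $\nuc{\Pi^p_3}$-hard. Under
$\leq$-prioritization and under penalization, all three are
$\nuc{\Delta^p_3}$-hard.
\end{corollary}

\section{The Horn Case}

\begin{theorem}
Theorems~\ref{preference}, \ref{priority}, and~\ref{penalty} remain true
when the problems are restricted to Horn theories.
\end{theorem}

\begin{proof}
The clauses $\neg h$ and those of Lemma~\ref{digits} are Horn. We can
therefore limit $\Gamma$ to Horn clauses, and then $U$ is Horn.
\end{proof}

This completes the proof of the main result. Definite Horn theories need
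a variant, because they have no negative clauses. We let a conflict
between switches entail everything, which is the familiar saturation
trick, and we make switches expensive. Doing the latter by replication,
in the case of $\leq$, is taken from \cite[Section~7]{LS02}.

\begin{theorem}
Consider definite Horn theories with no ordering or a standard ordering,
weights being positive. Each of the five problems either is polynomial or
is $\nuc{\C}$-hard whenever it is $\C$-hard.
\end{theorem}

\begin{proof}
Consistency is automatic, so supersets of solutions are solutions, and
being a solution can be checked in polynomial time. Existence, and
relevance with no ordering, amount to $H$ being a solution. With no
ordering or $\subseteq$-preference, $q$ is necessary exactly when $H$ is
a solution and $H\setminus\{q\}$ is not. This leaves verification and
relevance under the standard orderings, and necessity (with its
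complement) under those other than $\subseteq$-preference. In all these
orderings a proper subset is strictly better. We replace our three uses
of negative clauses in turn.

{\em Blocks.} Under penalization, a hypothesis $h$ of weight $w$ can be
replaced by any block $E_h$ of positive weights with sum $w$, using only
the clause $\bigwedge E_h\rightarrow h$. Indeed, a whole block acts as
$h$ did, while deleting an incomplete block from a solution leaves a
lighter solution. So the minimal solutions correspond, and any member of
$E_q$ can serve as the query. Splitting $w$ into $1$ and the binary
digits of $w-1$, we may assume that all weights are powers of two and
that $q$ has weight~$1$.

{\em Padding.} Choose the pool as before; under penalization, use only
its positive weights and a query of weight $1$. The members of
$G\setminus H$ occur in neither $T$ nor $M$, so admitting them as
hypotheses does not change the minimal solutions. We may thus assume
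$H=G$ and $T^\circ=T$.

{\em Switches.} Limit $\Gamma$ to definite clauses, and replace
$\neg c_\gamma\vee\neg d_\gamma$ in $U$ with the clauses
$c_\gamma\wedge d_\gamma\rightarrow v$ for all $v\in G\cup X$. Under
prioritization, $K$ is still the highest class. Under penalization, make
each switch heavier than all of $G$ together. Treat $\leq$-preference as
penalization with weight $1$ on $G$ and weight $|G|+1$ on $K$. Replacing
each switch by a block of unit weights at the end restores an instance of
$\leq$-preference, whose fixed part still depends only on $n$.

As in Lemma~\ref{switch}, every solution contains $R$, and $S\cup R$ with
$S\subseteq G$ is a solution if and only if $S$ solves the original
instance. Call these solutions {\em regular}. Any other solution contains
a set $R\cup\{s\}$ with $s\in K\setminus R$, which is already a solution
because it contains both switches of a pair. Hence no irregular minimal
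solution contains $q$.

Under $\subseteq$-preference, an irregular solution is never better than
a regular one. Under the other orderings, it is strictly worse than every
regular one. Thus $S\cup R$ is minimal if and only if $S$ is, and
verification and relevance are preserved. Under the other orderings
necessity is preserved too: if the original instance has a solution, all
minimal solutions are regular, and if it has none, $q$ is necessary in
neither instance. Lemma~\ref{common} now applies.
\end{proof}

\section{Conclusions}

Preprocessing does not help propositional abduction because, for every
length, a single theory of polynomial size can imitate all instances of
that length, with the manifestations choosing the instance. For general
and Horn theories the imitation becomes exact once the unused hypotheses
are forbidden along with the unused switches. The decision problem then
plays no role, and the ordering only determines the shape of the pool.

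Exactness also gives slightly more than was known. The assumption of
irredundancy made in \cite{LS02} can be dropped, and under prioritization
the underlying preference need not be meaningful. As in that paper, the
results concern the worst case, and they leave room for preprocessing
that works well on particular theories.

\begin{thebibliography}{CDLS02}

\bibitem[CDLS02]{CDLS02}
M.~Cadoli, F.~M. Donini, P.~Liberatore, and M.~Schaerf.
Preprocessing of intractable problems.
{\em Information and Computation}, 176(2):89--120, 2002.

\bibitem[Che15]{Che15}
H.~Chen.
Parameter compilation.
arXiv:1503.00260, 2015.

\bibitem[EG95]{EG95}
T.~Eiter and G.~Gottlob.
The complexity of logic-based abduction.
{\em Journal of the ACM}, 42(1):3--42, 1995.

\bibitem[KS92]{KS92}
H.~Kautz and B.~Selman.
Forming concepts for fast inference.
In {\em Proceedings of AAAI-92}, pages 786--793, 1992.

\bibitem[Lib01]{Lib01}
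P.~Liberatore.
Monotonic reductions, representative equivalence, and compilation of
intractable problems.
{\em Journal of the ACM}, 48(6):1091--1125, 2001.

\bibitem[LS02]{LS02}
P.~Liberatore and M.~Schaerf.
Compilability of abduction.
arXiv:cs/0210007, 2002. Journal version: Compilability of propositional
abduction, {\em ACM Transactions on Computational Logic}, 8(1), 2007.

\bibitem[PY84]{PY84}
C.~H. Papadimitriou and M.~Yannakakis.
The complexity of facets (and some facets of complexity).
{\em Journal of Computer and System Sciences}, 28(2):244--259, 1984.

\bibitem[SL90]{SL90}
B.~Selman and H.~J. Levesque.
Abductive and default reasoning: A computational core.
In {\em Proceedings of AAAI-90}, pages 343--348, 1990.

\end{thebibliography}

\end{document}
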